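# Proportional Juries for More Than Two Litigants: An Exact Classification by Preference Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Takatsuji (2026) showed that two litigants can each guarantee a jury that is proportional to their ranking of the panel. I determine exactly how far this existence theorem extends to more litigants. Suppose that each litigant may divide the panel into a prescribed number of preference tiers. For any jury size of at least five, a proportional method exists for every panel size if and only if these numbers, in decreasing order, are bounded by one of

$$(\infty,\infty,3),\quad(\infty,\infty,2,2),\quad(4,4,4),\quad(3,3,3,2),\quad(2,2,2,2,2).$$

For smaller juries, the same criterion applies once each number is capped at the jury size. Existence for the last profile follows from a theorem of Becker, Greger and Peters (2026). To my knowledge, the other four cases and the exact boundary are new. In every feasible case, a sequence of strikes and affirmative choices, supervised by the judge in polynomial time, provides the guarantee.

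## 1 Introduction

A trial often involves more than two interests. Co-defendants may disagree about who would make a good juror, and a court may want certain parts of the community to be represented whatever the parties prefer. A single jury must serve all of these interests.

Takatsuji (2026) calls a selection method *proportional* if each litigant can secure, for every top segment of their ranking, that segment's share of the seats, rounded down. The main result of that paper identifies the schedules of peremptory strikes and affirmative choices that are proportional for two litigants, and proves that such schedules always exist. They are called hybrid affirmative-peremptory (HAP) methods. The same paper shows that HAP methods can fail with three litigants and that every method can fail with six.

I ask which groups of litigants can be given this guarantee by any method at all. For example, suppose that 12 jurors are to be chosen from 60 people, and that the plaintiff and the defendant each have a complete ranking of the panel. A third party favors the 20 rural panelists, and a fourth favors the 15 youngest. Can the third party be promised 4 seats and the fourth 3 seats, with no loss to the guarantees of the first two? I show that they can, however the rankings and the groups overlap. The corresponding promise cannot in general be extended to a fifth party.

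The answer depends both on the number of litigants and on how finely they distinguish among panelists. For a jury of at least five, the table gives the necessary and sufficient condition for a proportional method to exist at every panel size.

| Litigants | Condition on the numbers of tiers |
|---|---|
| 1 or 2 | None |
| 3 | One litigant has at most three tiers, or all have at most four |
| 4 | Two litigants have at most two tiers, or one has at most two and all have at most three |
| 5 | All have at most two tiers |
| 6 or more | Impossible |

Litigants who are indifferent among all panelists are not counted.

The method behind the positive cases retains strikes and affirmatives. The litigants file their preferences and then take turns seating or striking a panelist. The judge permits a move whenever the guarantees could still be met by dividing the remaining seats fractionally. The main work is to prove that some move is always permitted.

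Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the impossibility results. Section 5 constructs the method and proves the classification (Theorem 3). Section 6 applies it to a court that wishes to protect groups of its own choosing.

## 2 Related Literature

The model and the two-litigant existence theorem are due to Takatsuji (2026, Theorems 1–4). Proposition 14 of that paper gives the six-litigant counterexample that I reuse below. Its Proposition 16 shows that one must leave the class of HAP methods to serve three litigants. Cohen et al. (2026) study representative selection by two parties through a cut-and-choose mechanism.

The closest result for more than two parties comes from committee elections. Becker, Greger and Peters (2026, Theorem 4.1) show that, for at most five approval voters, the rounded-down utilities of any fractional committee can be attained by an ordinary committee. This gives the case of five two-tiered litigants. I include a short proof in the form needed here (Lemma 2.7), but that case is theirs.

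The problem is also related to rounding along several orders. Spencer (1987) and Knuth (1995) show that partial sums can be rounded correctly along two orders at once. Maximizing a linear function over Knuth's integral flow polytope also accommodates one further two-tiered litigant. Lemma 2.4 accommodates two, and Theorem 1 shows that three are too many. Suksompong (2016) obtains a related two-agent guarantee for agreeable sets. For three orders, Newman, Neiman and Nikolov (2012) show that the rounding error can grow logarithmically. Failure for three sufficiently fine rankings is therefore to be expected, and this paper locates exactly where it begins.

Several proof ideas are borrowed. Comparing the numbers of constraints and fractional variables is standard in iterative rounding (Beck and Fiala, 1981). Combining two solutions along part of an alternating cycle, with a topological argument to control two side constraints, appears in work on budgeted matching (Grandoni et al., 2014) and is akin to necklace splitting (Alon and West, 1986). Lemma 2.4 ends with the parity count from Sperner's lemma.

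## 3 Formalization of proportionality with many litigants

Litigants L1, …, L$N$ must select a jury $J$ of size $k$ from a panel $P$ of size $n$, where $1\le k\le n$.

A *chain* is a sequence $S_1\subsetneq\dots\subsetneq S_t$ of nonempty proper subsets of $P$, where $t\ge0$. It divides $P$ into $t+1$ *tiers*. From top to bottom, these are $S_1,\ S_2\setminus S_1,\ \dots,\ P\setminus S_t$. A jury is *proportional* to the chain if

$$|S\cap J|\ \ge\ \left\lfloor \frac kn|S|\right\rfloor\qquad\text{for every }S\text{ in the chain.}\tag{1}$$

A *profile* is a list $\tau=(\tau_1,\dots,\tau_N)$ with entries in $\{1,2,\dots\}\cup\{\infty\}$. A jury selection method is *$(n,k,\tau)$-proportional* if, for every $i$ and every chain with at most $\tau_i$ tiers, L$i$ has a strategy that ensures (1) whatever the other litigants do. Takatsuji's proportionality is the case $\tau=(\infty,\infty)$, and quasi-proportionality is the case $\tau=(2,2)$.

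To compare two profiles, pad the shorter with 1s, sort both in decreasing order, and compare them entry by entry. A profile is *admissible* if it is at most one of

$$(\infty,\infty,3),\quad(\infty,\infty,2,2),\quad(4,4,4),\quad(3,3,3,2),\quad(2,2,2,2,2).$$

Finally, $\tau^{(k)}$ denotes the profile with entries $\min\{\tau_i,k\}$. When $k\ge5$, $\tau^{(k)}$ is admissible exactly when $\tau$ is.

## 4 Inadmissible profiles do not always have a proportional method.

*Theorem 1:* If $\tau^{(k)}$ is not admissible and $n$ is a multiple of $2k$, then no $(n,k,\tau)$-proportional method exists.

*Proof:* The litigants could all use their guaranteeing strategies at once. It therefore suffices to find chains to which no single jury is proportional.

First, every inadmissible profile $\rho$ is at least one of five particular profiles. Delete the entries equal to 1 and sort the rest in decreasing order. At least three entries remain.

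- With three entries, $\rho_3\ge4$ and $\rho_1\ge5$. Thus $\rho\ge(5,4,4)$.
- With four entries, $\rho_3\ge3$, and either $\rho_1\ge4$ or $\rho_4\ge3$. Thus $\rho\ge(4,3,3,2)$ or $\rho\ge(3,3,3,3)$.
- With five entries, $\rho\ge(3,2,2,2,2)$.
- With six or more entries, $\rho\ge(2,2,2,2,2,2)$.

The table gives an example for each. The $p$th digit of the $i$th string is the score that L$i$ gives to panelist $p$. Panelists with equal scores form a tier, and higher scores are preferred.

| Profile | Scores of L1, L2, … | $C$ |
|---|---|---|
| $(5,4,4)$ | `3344221100`, `1210022323`, `1001312132` | 5 |
| $(4,3,3,2)$ | `22331100`, `12100222`, `10012121`, `00001001` | 4 |
| $(3,3,3,3)$ | `112200`, `020112`, `200112`, `112020` | 4 |
| $(3,2,2,2,2)$ | `221100`, `010111`, `100111`, `001010`, `001001` | 3 |
| $(2,2,2,2,2,2)$ | `1100`, `1010`, `0110`, `1001`, `0101`, `0011` | 3 |

Each example has three properties.

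1. Every tier has even size.
2. Every panelist's scores add up to $C$.
3. The sets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are tiers of L1, L2 and L3, respectively.

Choose an example whose profile is at most $\tau^{(k)}$. It has $2k_0$ panelists, where $k_0\le k$ is the largest entry of its profile. Add $2(k-k_0)$ copies of panelist 4. The panel now has size $2k$, and the three properties still hold.

Suppose that $J$ is proportional to every chain. By property 1, $|S\cap J|\ge|S|/2$ for every set $S$ in every chain. A panelist's score from L$i$ is the number of sets in L$i$'s chain that contain that panelist. Summing over the sets of all the chains, property 2 gives

$$\sum_S|S\cap J|=Ck=\sum_S\frac{|S|}{2}.$$

Every inequality is therefore an equality, so $J$ contains exactly half of every tier. By property 3, it contains exactly one member of each of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Adding these counts gives $2|J\cap\{1,2,3\}|=3$, which is impossible.

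If $n=2kc$, replace every panelist by $c$ copies. The right sides of (1) do not change, and the same argument applies to the numbers of copies seated. ∎

## 5 There exist proportional methods for all admissible profiles.

For a vector $y$ indexed by panelists, write $y(S)=\sum_{p\in S}y_p$. I identify a set $J$ with its indicator vector $\mathbf 1_J$. A *fractional jury* is a vector $y\in[0,1]^P$ with $y(P)=k$.

The *supervised method* works as follows.

- Each L$i$ files a chain with at most $\tau_i$ tiers. Each filed set $S$ receives the quota $q(S)=\lfloor k|S|/n\rfloor$.
- The litigants take turns in any fixed order. A turn consists of seating or striking one available panelist, meaning one who has been neither seated nor struck.
- The judge permits a move exactly when the resulting position is *feasible*. This means that some fractional jury equals 1 on the seated panelists, equals 0 on the struck panelists, and satisfies $y(S)\ge q(S)$ for every filed set.

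Unlike an HAP method, this method does not prescribe which action is taken at each turn. It could fail only by reaching a feasible position in which panelists remain available but no move is permitted. The next definition describes such positions.

A *quota system* consists of a nonempty finite set $F$, an integer $k$, a chain in $F$ for each litigant, and an integer quota $q(S)$ for each set of each chain. A set that occurs in several chains counts as a separate constraint in each. The system's profile lists the numbers of tiers of its chains. Let

$$Q=\{y\in\mathbb R^F:\ y(F)=k,\ \ y(S)\ge q(S)\text{ for every constraint }S\}.$$

This definition places no bounds on individual coordinates. The system is *jammed* if $Q$ is nonempty and is contained in the open cube $(0,1)^F$.

*Theorem 2:* No quota system with an admissible profile is jammed.

*Proof:* Suppose that one is. Lemmas 2.1–2.3 establish its structure, and Lemmas 2.4–2.7 rule out each possible profile.

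Let $m=|F|$, let $t_i$ be the number of sets in L$i$'s chain, and let $T=\sum_it_i$. The *slack* of a constraint is $s_S(y)=y(S)-q(S)$. The *target* of a tier $B=S_j\setminus S_{j-1}$ is $c(B)=q(S_j)-q(S_{j-1})$. Here each chain is extended by $\emptyset$ and $F$, with quotas $0$ and $k$. A vector $y$ is *on target* at $B$ if $y(B)=c(B)$.

Since $Q$ is nonempty and contains no ray,

$$d\neq0\ \text{ and }\ d(F)=0\quad\Longrightarrow\quad d(S)<0\text{ for some constraint }S.\tag{2}$$

*Lemma 2.1:* One may assume that no constraint is redundant, that $1\le c(B)\le|B|-1$ for every tier, and that

$$t_i\le k-1\ \text{ for all }i,\qquad 2k\le m\le T.\tag{3}$$

*Proof:* Delete constraints one at a time for as long as this leaves $Q$ unchanged. The profile remains admissible.

If $k>m/2$, substitute $\mathbf 1-y$ for $y$. This replaces $k$ by $m-k$. It replaces each constraint $S$ by $F\setminus S$, with quota $|F\setminus S|-k+q(S)$. The new system is jammed, has the same profile, and has no redundant constraint. So assume $2k\le m$.

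Each constraint holds with equality somewhere in $Q$. Indeed, some $y$ with $y(F)=k$ violates that constraint alone, and the segment from $y$ to a point of $Q$ contains the required point.

Now consider a tier $B=S_j\setminus S_{j-1}$. At a point of $Q$ where $y(S_j)=q(S_j)$, we have $0<y(B)\le c(B)$. At a point of $Q$ where $y(S_{j-1})=q(S_{j-1})$, we have $c(B)\le y(B)<|B|$. Thus $1\le c(B)\le|B|-1$. Each litigant's targets sum to $k$, so $t_i+1\le k$.

Finally, $m\ge2$ because $0<k<m$. If $T\le m-1$, some nonzero $d$ has $d(F)=0$ and $d(S)=0$ for all but at most one constraint. One of $d$ and $-d$ then contradicts (2). □

In particular, every tier has at least two members. Discard the litigants with empty chains, and number the rest so that $t_1\ge t_2\ge\cdots$.

*Lemma 2.2:* There are weights $w_S>0$ and a number $\sigma\ge0$ such that

$$\sum_Sw_S\,s_S(y)=\sigma\qquad\text{whenever }y(F)=k.\tag{4}$$

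*Proof:* Stiemke's theorem (1915) states that a linear subspace of $\mathbb R^T$ with no nonzero nonnegative vector is orthogonal to some strictly positive vector. By (2), it applies to the subspace $\{(d(S))_S:d(F)=0\}$. The resulting weights make the left side of (4) constant on the hyperplane $y(F)=k$. Evaluating at a point of $Q$ shows that the constant is nonnegative. □

*Lemma 2.3:*

(a) Suppose that $y(F)=k$ and that $y$ is on target at all tiers, except possibly two tiers of one litigant. Then $y\in(0,1)^F$.

(b) Suppose that $d(F)=0$ and that $d$ sums to zero on all tiers, except possibly two tiers of one litigant. Then $d=0$.

*Proof:* Let $B$ be the higher of the two exceptional tiers. In (a), the deviations from target at the two tiers cancel. A set in that litigant's chain contains both tiers, neither, or only $B$. So every slack equals either 0 or $y(B)-c(B)$. By (4), no slack can be negative. Hence $y\in Q\subseteq(0,1)^F$.

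In (b), every $d(S)$ similarly equals either 0 or $d(B)$. If $d\ne0$, one of $d$ and $-d$ contradicts (2). □

When all of L$i$'s tiers are pairs, they form a perfect matching $M_i$ of $F$. The union of two such matchings consists of disjoint even cycles, where a shared pair counts as a cycle of length two. The *alternating vector* of a cycle takes the values $+1$ and $-1$ alternately around the cycle and is 0 elsewhere. It sums to zero on every pair of both matchings.

*Lemma 2.4:* It is impossible that $\sum_{i\ge3}t_i\le2$.

*Proof:* In this case (3) gives

$$m\le T\le2(k-1)+2=2k\le m.$$

Equality holds throughout. Thus L1 and L2 each have $k\ge2$ tiers, and all of these are pairs with target 1. There are exactly two further constraints, which I call $U$ and $V$.

If $M_1\cup M_2$ had two cycles, some nonzero combination $d$ of their alternating vectors would have $d(U)=0$. Choosing its sign so that $d(V)\ge0$ would contradict (2). So there is a single cycle $p_1,\dots,p_m$. Number it so that $\{p_m,p_1\}$ is L1's top tier, and read indices modulo $m$.

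Let $O$ and $E$ be the sets of panelists with odd and even indices. Both are on target for L1 and L2. The vector $d=\mathbf 1_E-\mathbf 1_O$ has $d(U)\ne0$, again by (2). So the line through $O$ and $E$ contains a point with $s_U=0$. By (4), this point has $s_V\ge0$. It therefore belongs to $Q$, and so it lies strictly between $O$ and $E$. Consequently,

$$\text{no constraint is violated by both }O\text{ and }E.\tag{5}$$

For integers $0\le a\le b\le m$ with $b-a$ even, define the symmetric difference

$$J(a,b)=O\,\triangle\,\{p_{a+1},\dots,p_b\}.$$

This set has $k$ members. It is not in the open cube, so it violates some constraint. Label $(a,b)$ as follows:

- $0$, if $J(a,b)$ violates a constraint of L1 or L2;
- otherwise $U$, if it violates $U$;
- otherwise $V$, in which case it violates $V$.

Among the tiers of L1 and L2, the set $J(a,b)$ can be off target only at $\{p_a,p_{a+1}\}$ and $\{p_b,p_{b+1}\}$. These belong to the same litigant, because $b-a$ is even. As in Lemma 2.3, the nonzero slacks of L1 and L2 are then all equal. If the label is 0, they are all negative, so (4) gives $w_Us_U+w_Vs_V>0$. The slacks of a set are integers, and therefore

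$$\text{label }0\quad\Longrightarrow\quad s_U\ge1\ \text{ or }\ s_V\ge1.\tag{6}$$

Next, triangulate the region $0\le a\le b\le m$. Draw the grid lines at even coordinates and both diagonals of each resulting square. The vertices are exactly the labeled points. Adjacent vertices satisfy $|a-a'|+|b-b'|=2$, so their sets differ by at most one exchange of a member for a nonmember. Each slack thus changes by at most 1 along an edge.

The labels on the boundary are as follows.

- On the side $a=b$, every set is $O$. Call its label $\lambda$, and note that $\lambda\ne0$.
- At the corner $(0,m)$, the set is $E$. Its label is not 0, and by (5) it is not $\lambda$.
- In the interior of the side $b=m$, the set contains both members of L1's top tier. The nonzero slacks of L1 and L2 then equal $+1$, so the label is not 0.
- In the interior of the side $a=0$, the set contains neither member of L1's top tier, so the label is 0.

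Exactly one boundary edge therefore has the labels $\{0,\lambda\}$, namely the edge from $(0,0)$ to $(0,2)$. Every interior edge lies in two triangles, so some triangle has an odd number of edges with these labels. That triangle carries all three labels.

Its vertex labeled $U$ has $s_U\le-1$, and its vertex labeled $V$ has $s_V\le-1$. Its vertex labeled 0 is adjacent to both, so there $s_U\le0$ and $s_V\le0$. This contradicts (6). □

*Lemma 2.5:* It is impossible that $(t_i)=(3,3,3)$.

*Proof:* By (3), $k=4$ and $m\in\{8,9\}$. Every tier has target 1.

**Case 1: $m=9$.** Each litigant's tiers are three pairs and one triple. Regard the nine pairs as the edges of a multigraph on $F$. If $y(F)=4$ and $y$ is on target at all edges but one, then its only other off-target tier can be the triple of that edge's litigant. So Lemma 2.3(a) applies to $y$.

If some vertex has degree at most 1, let $y$ be 0 there and $\frac12$ elsewhere. Otherwise every degree is 2, and some component is an odd cycle. In that case, let $y$ be $0,1,0,\dots,1,0$ around the cycle and $\frac12$ elsewhere. Either vector has total 4, is off target on at most one edge, and has a zero coordinate. This contradicts Lemma 2.3(a).

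**Case 2: $m=8$.** The tiers form three perfect matchings. I construct a nonzero $d$ that contradicts Lemma 2.3(b). There are three possibilities for $M_1\cup M_2$.

First, it may contain a cycle of length two. The alternating vector of that cycle touches at most two pairs of $M_3$, and so it serves as $d$.

Second, it may consist of two 4-cycles, with alternating vectors $d'$ and $d''$. The number of pairs of $M_3$ that cross between the cycles is 0, 4 or 2.

- If it is 0, take $d'$.
- If it is 4, each crossing pair has sum zero under one of $d'+d''$ and $d'-d''$. Take whichever does so for at least two pairs.
- If it is 2, each cycle contains one pair of $M_3$. If either of these internal pairs has opposite signs, take its cycle's alternating vector. Otherwise, within each cycle, the two ends of the crossing pairs have the same sign. Then one of $d'\pm d''$ has sum zero on both crossing pairs.

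Third, it may be a single cycle $p_1,\dots,p_8$. An even number of pairs of $M_3$ join indices of equal parity. The alternating vector therefore serves as $d$ unless all four do.

Suppose that all four do, and let $A=\{j\in\mathbb Z_8:\{p_j,p_{j+2}\}\in M_3\}$. Some two consecutive indices lie outside $A$. This is clear if $A$ is empty. If $i\in A$, then $i+2\notin A$, and $i+1$ and $i+3$ are not both in $A$.

Choose $j,j+1\notin A$. Then $W=\{p_j,\dots,p_{j+3}\}$ contains no pair of $M_3$, so each such pair has exactly one end in $W$. Reverse the signs of the alternating vector on $W$. The result sums to zero on every pair of $M_3$, and on every cycle edge except the two that leave $W$. Those two edges are four steps apart, so they belong to the same litigant. □

*Lemma 2.6:* It is impossible that $(t_i)=(2,2,2,1)$.

*Proof:* By (3), $k=3$ and $m\in\{6,7\}$. All tiers of L1, L2 and L3 have target 1. L4 has a tier $B$ with target 1, and its other tier $F\setminus B$ has target 2.

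Call a line in the hyperplane $y(F)=3$ a *test line* if its points are on target for L1, L2 and L3, except possibly at two fixed tiers of one litigant. By Lemma 2.3(b), $y(B)$ is not constant on a test line. Lemma 2.3(a) then gives

$$\text{a test line has exactly one point with }y(B)=1,\text{ and it lies in }(0,1)^F.\tag{7}$$

**Case 1: $m=6$.** The first three litigants' tiers form perfect matchings. Call a set *$i$-good* if it contains exactly one member of each pair of the two matchings other than $M_i$. Such sets exist, since a union of two perfect matchings is bipartite. They have three members, and their complements are also $i$-good.

An $i$-good set is on target at some pair of $M_i$, because its three counts on these pairs have an odd sum. So the line through the set and its complement is a test line. By (7), one of the two contains fewer than one member of $B$. Thus no good set splits $B$.

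For each $i\in\{1,2,3\}$, choose an $i$-good set $J_i\supseteq B$. If two of them coincided, that set would be on target for L1, L2 and L3, contrary to Lemma 2.3(a). So they are distinct. Hence $B=\{u,v\}$ and $J_i=\{u,v,z_i\}$, with $z_1,z_2,z_3$ distinct. Let $o$ be the sixth panelist.

For $\{i,j,l\}=\{1,2,3\}$, the partners of $u$ and $v$ in $M_l$ lie outside $J_i\cup J_j$. They must be $z_l$ and $o$. So each of the three matchings pairs $o$ with $u$ or with $v$. Two of them make the same choice, say $\{o,u\}\in M_1\cap M_2$. Replacing $u$ by $o$ in $J_3$ gives a 3-good set that splits $B$, a contradiction.

**Case 2: $m=7$.** Each of L1, L2 and L3 has two pairs and one triple. The six pairs form a multigraph on $F$ with degrees at most 3. If $y(F)=3$ and $y$ is on target at both pairs of a litigant, it is also on target at that litigant's triple.

Consider a bipartite component with sides $X$ and $Y$, where $|X|\ge|Y|$, and let $d=\mathbf 1_X-\mathbf 1_Y$. If $|X|=|Y|$, then $d$ sums to zero on all tiers of L1, L2 and L3, contrary to Lemma 2.3(b). If $|X|=|Y|+1$, then $\frac12(\mathbf 1-d)$ has total 3, is on target for these three litigants, and has a zero coordinate, contrary to Lemma 2.3(a). So $|X|\ge|Y|+2$. In particular, no vertex is isolated.

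There are fewer edges than vertices, so some component is a tree. Counting its edges gives $|X|+|Y|-1\le3|Y|$. Hence $(|X|,|Y|)$ is $(3,1)$, $(4,2)$ or $(5,2)$. The second would leave an isolated vertex, so two subcases remain.

*Subcase $(3,1)$.* Write $Y=\{g\}$ and $X=\{x_1,x_2,x_3\}$. Set

$$y_g=1-\theta,\qquad y_{x_1}=\tfrac12-\theta,\qquad y_{x_2}=y_{x_3}=\theta,$$

and give the other three panelists the value $\frac12$. The total is 3, and every edge except $\{g,x_1\}$ is on target. So this is a test line. It lies in the open cube exactly when $0<\theta<\frac12$.

At $\theta=0$ and $\theta=\frac12$, the values of $y(B)$ are multiples of $\frac12$. By (7), they lie strictly on opposite sides of 1. The slope

$$\mathbf 1_B(x_2)+\mathbf 1_B(x_3)-\mathbf 1_B(x_1)-\mathbf 1_B(g)$$

therefore has absolute value at least 2. So $x_2$ and $x_3$ lie in one tier of L4, and $x_1$ lies in the other. Exchanging the roles of $x_1$ and $x_2$ gives a contradiction.

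*Subcase $(5,2)$.* Write $Y=\{g,h\}$. One vertex of $X$ has degree 2, and the other four are leaves. The vertex of degree 2 lies in pairs of two litigants. The remaining litigant's pairs are therefore $\{g,u\}$ and $\{h,v\}$ for two leaves $u$ and $v$. Both leaves lie in the triples of the other two litigants. Lemma 2.3(b), applied to $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$, shows that $B$ contains exactly one of them. Say $u\in B$ and $v\notin B$.

Each of the sets $\{g,h,u\}$ and $\{g,h,v\}$ is off target on just one edge. If $B$ contains neither $g$ nor $h$, the first set is on target for L4. If $B$ contains exactly one of them, the second set is. Either outcome contradicts Lemma 2.3(a).

So $B\supseteq\{g,h,u\}$. Put $\theta=2/|F\setminus B|$, so that $\theta\ge\frac12$. Let $y$ equal $\theta$ on $X\setminus\{u\}$, $1-\theta$ on $Y$, and $1-2\theta$ at $u$. Then $y(F)=3$ and $y(F\setminus B)=2$, and every edge except $\{g,u\}$ is on target. But $y_u\le0$, contrary to Lemma 2.3(a). □

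*Lemma 2.7:* It is impossible that $(t_i)=(1,1,1,1,1)$.

*Proof:* By Lemma 2.1, $k=2$ and $m\in\{4,5\}$. The constraints are five distinct sets with quota 1, each of size between 2 and $m-2$. It suffices to find a pair of panelists that meets all five, since that pair would be a point of $Q$ outside the open cube.

If $m=4$, each constraint excludes just one of the six pairs, so a pair survives.

If $m=5$, a constraint of size three excludes one of the ten pairs, and a constraint of size two excludes three. A pair therefore survives unless at least three constraints have size two. No two of these are disjoint, since otherwise the fifth coordinate would be at most 0 on $Q$. So they form a triangle or share a member. In either case, at least three pairs meet all of them. There are at most two other constraints, and together they exclude at most two of these pairs. □

The system's profile has entries $t_i+1$. If it is admissible, then either $\sum_{i\ge3}t_i\le2$, or $(t_i)$ is one of the three lists in Lemmas 2.5–2.7. Every case has been ruled out. ∎

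*Intuition:* In a jammed position, equation (4) makes the litigants' slacks a constant-sum game. A solution that is nearly on target then satisfies every constraint automatically, and so it is forbidden from seating or striking anyone outright. An admissible profile has too few constraints to keep all such solutions inside the open cube.

The classification now follows.

*Theorem 3:* For every jury size $k\ge1$ and every profile $\tau$, the following are equivalent.

(a) $\tau^{(k)}$ is admissible.

(b) For every $n\ge k$, the supervised method always reaches a jury and is $(n,k,\tau)$-proportional.

(c) For every $n\ge k$, some $(n,k,\tau)$-proportional method exists.

(d) Some $(2k,k,\tau)$-proportional method exists.

When these conditions hold, the judge can list the permitted moves at each turn in time polynomial in $n$ and $N$.

*Proof:* Clearly (b) implies (c), and (c) implies (d). Theorem 1 shows that (d) implies (a). Assume (a), and consider any filed chains.

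Every filed set is a proper subset of $P$, so its quota is at most $k-1$. Sets with quota 0 may be ignored. Among the sets of one chain that share a quota, only the smallest affects feasibility. We may therefore assume that L$i$'s chain has at most $\min\{\tau_i,k\}$ tiers.

The starting position is feasible, as the constant vector $k/n$ shows. Consider any feasible position with seated set $A$ and nonempty available set $F$. Form a quota system on $F$ with total $k-|A|$, giving each set $S\cap F$ the quota $q(S)-|S\cap A|$. Sets that become $\emptyset$ or $F$ may be dropped, since feasibility makes their constraints automatic. If several sets of one chain coincide, keep the largest quota. This system has an admissible profile, and its polyhedron $Q$ meets $[0,1]^F$.

By Theorem 2, $Q$ is not contained in the open cube. Since $Q$ is convex, it contains a point of $[0,1]^F$ with some coordinate equal to 0 or 1. Striking that panelist, or seating that panelist, is then a permitted move.

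The method therefore continues until no one is available. The final position is feasible, so the seated set has $k$ members and meets every quota. Each litigant thus guarantees (1) by filing the desired chain, whatever the others file or do. This proves (b).

At each turn, the permitted moves are found by solving at most $2n$ linear feasibility problems of polynomial size. ∎

The existence statement of Takatsuji (2026) concerns the profile $(\infty,\infty)$. For litigants whose preferences are all unrestricted, Theorem 3 gives the following complete answer.

*Corollary 3.1:* Suppose that all $N$ litigants may have arbitrarily many tiers. A proportional method for juries of size $k$ exists for every panel size if and only if $k=1$; or $k=2$ and $N\le5$; or $k\in\{3,4\}$ and $N\le3$; or $k\ge5$ and $N\le2$.

*Proof:* Here $\tau^{(k)}=(k,\dots,k)$, which is admissible in exactly these cases. ∎

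## 6 Proportionality and Representativeness

Theorem 3 also strengthens the guarantee in an ordinary two-party trial. Under an HAP method, two litigants acting together can seat any jury they like. A group that both dislike has no protection. The court can protect two such groups at no cost to either litigant's guarantee.

*Proposition 4:* Let $1\le k\le n$, and let the court name any two groups $G_1,G_2\subseteq P$. There is a method that is proportional for two litigants with unrestricted preferences and that always seats at least $\lfloor k|G_j|/n\rfloor$ members of each $G_j$. For every $k\ge3$, the corresponding statement for three groups fails at $n=2k$.

*Proof:* Use the supervised method with profile $(\infty,\infty,2,2)$. The court files $G_1$ and $G_2$ as the last two chains, and the two litigants take all the turns. A group equal to $\emptyset$ or $P$ need not be filed.

With three groups, the profile is $(\infty,\infty,2,2,2)$. It remains inadmissible when capped at any $k\ge3$. The proof of Theorem 1 then supplies two chains and three groups for which no suitable jury exists. ∎

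Taking $G_2=P\setminus G_1$ ensures that the number of jurors from $G_1$ is its proportional share, rounded down or up.

A court may also wish to measure shares against a benchmark other than the panel, for instance when the panel under-represents part of the community.

*Proposition 5:* Consider chains with an admissible profile, and any fractional jury $x$. Some jury $J$ of size $k$ satisfies $|S\cap J|\ge\lfloor x(S)\rfloor$ for every set $S$ in every chain.

*Proof:* Run the supervised method with quotas $\lfloor x(S)\rfloor$. The vector $x$ shows that the starting position is feasible. Theorem 2 allows arbitrary integer quotas, so a permitted move always exists, as in the proof of Theorem 3. ∎

## 7 Conclusion

Two litigants with complete rankings leave room for further proportional guarantees. A jury can also serve a third litigant with three tiers, or two more with two tiers each. If the first two litigants' rankings are coarser as well, three further profiles become possible. Outside these five families, with tiers capped at the jury size, every method fails on some panel that is twice the size of the jury.

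The classification concerns rounded-down proportional shares, guaranteed at every panel size. It does not identify all the individual panel sizes at which an inadmissible profile can still be served. It also does not carry over to the stronger Droop guarantee, which can already fail for three two-tiered litigants (Takatsuji, 2026, Proposition 15).

## References

Alon, N. and West, D. B. (1986). The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the American Mathematical Society* 98, 623–628.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

Becker, P., Greger, M. and Peters, D. (2026). Core existence in approval-based committee elections with up to seven voter types. arXiv:2605.06194.

Cohen, A., Klement, A., Neeman, Z. and Solan, E. (2026). Adversarial selection. arXiv:2603.24727.

Grandoni, F., Ravi, R., Singh, M. and Zenklusen, R. (2014). New approaches to multi-objective optimization. *Mathematical Programming* 146, 525–554.

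Knuth, D. E. (1995). Two-way rounding. *SIAM Journal on Discrete Mathematics* 8, 281–290.

Newman, A., Neiman, O. and Nikolov, A. (2012). Beck's three permutations conjecture: a counterexample and some consequences. *Proceedings of FOCS 2012*, 253–262.

Spencer, J. (1987). *Ten Lectures on the Probabilistic Method*. SIAM.

Stiemke, E. (1915). Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen* 76, 340–342.

Suksompong, W. (2016). Assigning a small agreeable set of indivisible items to multiple players. *Proceedings of IJCAI 2016*. arXiv:1606.08077.

Takatsuji, E. (2026). Selecting proportional juries. arXiv:2607.03980.
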